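\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\PSPACE}{\text{PSPACE}}
\newcommand{\PTIME}{\text{PTIME}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pg}{\mathcal{P}}
\newcommand{\Obj}{\Omega}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\Win}{Win}
\DeclareMathOperator{\act}{act}
\DeclareMathOperator{\pas}{pas}
\DeclareMathOperator{\code}{code}
\DeclareMathOperator{\cont}{cont}
\DeclareMathOperator{\Pay}{Pay}

\theoremstyle{plain}
\newtheorem*{question}{Question}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

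\newenvironment{claimproof}{\begin{proof}[Proof of claim]}{\end{proof}}

\title{Lasso Games on Arenas of Small Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In a first-cycle game, two players move a token until some vertex repeats. The outcome is read either from the cycle (\emph{loop semantics}) or from the whole play (\emph{lasso semantics}). Lasso mean-payoff games and mod-$k$ games are both $\PSPACE$-complete. We ask how large the treewidth of the arena must be for this hardness to appear, and find two very different answers. Lasso mean-payoff games can be solved in polynomial time on treewidth $2$, but are $\PSPACE$-complete on treewidth $3$, even with weights $\pm 1$ and no negative cycles. The memory needed for optimal play jumps from at most quadratic to exponential at the same point. Games with a fixed regular objective, such as mod-$k$, can be solved in both semantics in time $f(w) \cdot n$ on arenas with $n$ vertices and treewidth $w$, where $f(w)$ is a tower of twos of height $w + \mathcal{O}(1)$. For every fixed $k \geq 2$, we show that mod-$k$ games are $\PSPACE$-complete on treewidth at most $\log^* n + 7$. For these games, the height of the tower is therefore optimal up to an additive constant, unless $\PTIME = \PSPACE$. We obtain the same lower bound for generalised geography. Under the same assumption, the dependence on the width in Bodlaender's linear-time algorithm for that game cannot be made elementary.
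\end{abstract}

\section{Introduction}
Stopping a game on a graph at the first repeated vertex is a classical way of making it finite. Ehrenfeucht and Mycielski~\cite{EM79} used it to analyse mean-payoff games, and Aminof and Rubin~\cite{AR17} developed it into a theory of first-cycle games, in which the winner depends on the labels of the cycle. \.Zyndul~\cite{Zyn26} recently introduced the \emph{lasso semantics}, in which the path leading to the cycle counts as well. Parity games are solvable in polynomial time in this semantics. Mean-payoff games, and mod-$k$ games, where Eve wants the length to be divisible by $k$, are $\PSPACE$-complete and need exponential memory.

Both hardness proofs in~\cite{Zyn26} embed the incidence graph of a Boolean formula in the arena, so they produce arenas of large treewidth. One may expect this to be unavoidable. A first-cycle play passes through each vertex of a separator at most once, so only a bounded amount of information seems able to cross a small separator. Indeed, Bodlaender~\cite{Bod93} showed that the closely related game of generalised geography is solvable in linear time on graphs of bounded treewidth.

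In this paper, we determine how much treewidth the two hardness results really need. It turns out that treewidth separates mean-payoff games from mod-$k$ games, and that both need very little of it. We write $\tow(r)$ for a tower of $r$ twos and $n$ for the number of vertices.

\textbf{Our results.} For \textbf{lasso mean-payoff games}, we locate the boundary exactly. On arenas of treewidth at most $2$, the value is computable in polynomial time, with weights in binary (Theorem~\ref{thm:tw2}). On arenas of treewidth at most $3$, the threshold problem is $\PSPACE$-complete (Theorem~\ref{thm:tw3}). This holds even in the special case where Eve merely wants the lasso to reach a given length. The reduction uses the accumulated weight as an address, which carries the name of a literal through a separator of size three.

For every fixed \textbf{regular objective}, in loop and in lasso semantics, we solve games of treewidth $w$ in time $\tow(w + \mathcal{O}(1)) \cdot n$ (Theorem~\ref{thm:regular}). Linear time for fixed $w$ is to be expected from~\cite{Bod93}. The point of the theorem is that each vertex of a separator costs only one exponential.

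For \textbf{mod-$k$ games}, we show that this cost has to be paid. For every fixed $k \geq 2$ and in both semantics, these games are $\PSPACE$-complete on arenas of treewidth at most $\log^* n + 7$. Hence they cannot be solved in time $\tow(w - 8) \cdot n^{\mathcal{O}(1)}$ unless $\PTIME = \PSPACE$ (Theorem~\ref{thm:modk}). The proof also applies to \textbf{generalised geography} (Theorem~\ref{thm:geography}), for which, to our knowledge, no non-elementary lower bound in terms of treewidth was known.

Lower bounds of tower type are known for model checking~\cite{FG04} and for quantified Boolean formulas of small treewidth~\cite{PV06,FHP20}. There, the height of the tower grows with the formula or with its number of quantifier alternations. For individual graph problems, double- and triple-exponential lower bounds in the treewidth were obtained in~\cite{MM16,FGK24}. In our setting the objective is fixed, and the height is the treewidth itself, up to an additive constant. H{\o}ivik and V{\aa}gset~\cite{HV26} proved that \emph{edge} geography is XNLP-hard when parameterised by pathwidth. That game is of a different nature, since its plays may return to a vertex many times.

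\textbf{Memory requirements.} For payoffs that are positionally determined in loop semantics, $2^n$ memory states suffice in lasso semantics~\cite{Zyn26}. On arenas of treewidth at most $2$, we reduce this to $4n^2$ (Proposition~\ref{prop:memory}). For mean payoff, the known exponential lower bound already holds on treewidth $3$.

\section{Preliminaries}\label{sec:preliminaries}
We use the model of~\cite{Zyn26} and write $[n] = \{1, \dots, n\}$. An \emph{arena} $\A$ consists of a finite set $V$ of vertices, each owned by \emph{Eve} or by \emph{Adam}, an initial vertex $v_0$, a finite set $\Gamma$ of labels, and a set $E \subseteq V \times \Gamma \times V$ of edges. Every vertex has an outgoing edge. A token is placed on $v_0$, and in each step the owner of its vertex moves it along an edge. The game stops when the token enters a vertex for the second time.

The resulting path is a \emph{play}, and its part between the two visits to the repeated vertex is its \emph{loop}. A \emph{history} is an unfinished play, that is, a path from $v_0$ with pairwise distinct vertices. Lengths are counted in edges.

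An \emph{objective} is a language $\Obj \subseteq \Gamma^*$. Eve wins a play in \emph{loop semantics} if the word on its loop is in $\Obj$, and in \emph{lasso semantics} if the word on the whole play is in $\Obj$. The \emph{mod-$k$ objective} consists of the words over a one-letter alphabet whose length is divisible by $k$. To \emph{solve} a game is to decide whether Eve has a winning strategy.

A \emph{payoff function} assigns a number to each non-empty word, and is likewise applied to the loop or to the whole play. Eve maximises the payoff and Adam minimises it. As the game is finite, it has a \emph{value}, which both players can guarantee by \emph{optimal} strategies. In a \emph{lasso mean-payoff game}, the labels are integer \emph{weights}, written in binary, and the payoff is the average weight of the whole play. The \emph{threshold problem} asks whether the value is at least a given rational number. This problem and the problem of solving mod-$k$ games are in $\PSPACE$, by depth-first search of the game tree~\cite{AR17,Zyn26}.

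A \emph{tree decomposition} of an undirected graph is a tree whose nodes carry sets of vertices, called \emph{bags}. Every edge must lie within a bag, and the bags containing any given vertex must form a non-empty subtree. The \emph{width} is the largest size of a bag minus one, and the \emph{treewidth} of the graph is the least possible width. The treewidth of an arena is that of its \emph{underlying graph}, obtained by forgetting directions, labels, multiplicities and self-loops. We study the following question.

\begin{question}
  How does the complexity of lasso mean-payoff games and of mod-$k$ games depend on the treewidth of the arena?
\end{question}

We need a few standard facts. If a graph has treewidth at most $w$, then a decomposition of width at most $w$ can be found in time $2^{\mathcal{O}(w^3)} \cdot n$~\cite{Bod96}. Deleting a vertex lowers the treewidth by at most one. A graph of treewidth at most $2$ has fewer than $2n$ edges and no $K_4$ minor. Turning every bag of a decomposition into a clique gives a \emph{chordal} graph, that is, one without induced cycles of length at least four.

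For $w \geq 2$, treewidth at most $w$ is preserved by attaching leaves and by replacing edges of an arena with paths. The new vertices of such a path are never the first to repeat, so this replacement gives a bijection between plays.

Finally, let $\tow(0) = 1$ and $\tow(r + 1) = 2^{\tow(r)}$, and let $\log^* n$ be the least $r$ with $\tow(r) \geq n$.

\section{Mean-Payoff}\label{sec:MP}
On general arenas, the threshold problem for lasso mean-payoff games is $\PSPACE$-complete~\cite[Section~3]{Zyn26}. We show that it is tractable on treewidth $2$ and regains its full hardness on treewidth $3$.

\subsection{Treewidth two}

\begin{theorem}\label{thm:tw2}
  On arenas of treewidth at most $2$, the value of a lasso mean-payoff game can be computed in polynomial time.
\end{theorem}

Even on such arenas, the set of visited vertices can take exponentially many values. We show that the region which remains available to the token takes only quadratically many.

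Fix an arena of treewidth at most $2$. Let $H$ be obtained from its underlying graph by turning the bags of a decomposition of width at most $2$ into cliques. Then $H$ is chordal and has no $K_4$ minor. A path $Q$ in $H$ from $p$ to $z$ is \emph{$v$-open} if $v \notin Q$ and some path from $v$ to $p$ meets $Q$ only in $p$.

\begin{lemma}\label{lem:unique}
  Let $p, z, v$ be vertices of $H$, with $v$ adjacent to $z$. There is at most one $v$-open induced path from $p$ to $z$.
\end{lemma}

\begin{proof}
  Let $Q$ and $Q'$ be two such paths, with witnessing paths $R$ and $R'$ from $v$ to $p$. We use induction on the length of $Q$. If $p$ is equal or adjacent to $z$, there is only one induced path from $p$ to $z$.

  Otherwise, let $y$ and $y'$ be the neighbours of $z$ on $Q$ and $Q'$. Delete $z$ and all its neighbours from $H$, and let $Z$ be the component containing $p$. Let $S$ be the set of vertices outside $Z$ with a neighbour in $Z$. All vertices of $S$ are adjacent to $z$. Since $Q$ and $Q'$ are induced, we have $y, y' \in S$.

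  The set $S$ is a clique. Indeed, given two non-adjacent vertices of $S$, a shortest path between them through $Z$ would form, with $z$, an induced cycle of length at least four. As $H$ contains no $K_4$, we get $|S| \leq 2$. The path $R$ starts outside $Z$, ends in $Z$, and avoids $y$ and $z$. Hence $S = \{y, c\}$ for a vertex $c \neq y$ of $R$. In the same way, $R'$ avoids $y'$ and $z$, and passes through the vertex of $S \setminus \{y'\}$.

  Suppose that $y \neq y'$, so that $S = \{y, y'\}$. The component of $H - \{y, y', z\}$ containing $v$ is adjacent to $z$ through $v$, to $y'$ through $R$, and to $y$ through $R'$. Together with the triangle $y y' z$, this gives a $K_4$ minor, which is impossible.

  Thus $y = y'$, and $c$ lies on both $R$ and $R'$. Since $c \neq p$, it lies on neither $Q$ nor $Q'$. The parts of $R$ and $R'$ from $c$ to $p$ show that $Q - z$ and $Q' - z$ are $c$-open induced paths from $p$ to $y$. As $c$ is adjacent to $y$, they are equal by the induction hypothesis.
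\end{proof}

The \emph{configuration} of a history with vertices $v_0, \dots, v_j$ is the pair $(v_j, K)$, where $K$ is the vertex set of the component of $H - \{v_0, \dots, v_{j - 1}\}$ containing $v_j$.

\begin{lemma}\label{lem:configurations}
  There are at most $4n^2$ configurations. The configuration of a history and the next edge determine whether the play ends and, if it does not, the next configuration.
\end{lemma}

\begin{proof}
  Consider a history with vertices $v_0, \dots, v_j$, where $j \geq 1$, and with configuration $(v_j, K)$. All neighbours of $K$ outside $K$ are among $v_0, \dots, v_{j - 1}$. List them as $p_1, \dots, p_r$ in the order of their visits. Then $p_r = v_{j - 1}$.

  Suppose that $p_i$ and $p_{i + 1}$ are not adjacent. Take a shortest path between them through $K$, and a shortest path between them through the vertices visited after $p_i$ and before $p_{i + 1}$. The latter vertices have no neighbours in $K$. The two paths therefore form an induced cycle of length at least four, which contradicts chordality. Next, suppose that $p_i$ and $p_l$ are adjacent for some $l \geq i + 2$. Then $p_i, \dots, p_l$ is a cycle all of whose vertices are adjacent to the connected set $K$, which gives a $K_4$ minor.

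  It follows that $Q = p_1, \dots, p_r$ is an induced path. It is $v_j$-open, because $v_j$ can reach $p_1$ through $K$. Moreover, $K$ is the component of $H - Q$ containing $v_j$. By Lemma~\ref{lem:unique}, the configuration is determined by the triple $(p_1, v_{j - 1}, v_j)$. Since $H$ has fewer than $2n$ edges, there are at most $1 + 2n(2n - 1) \leq 4n^2$ configurations, including the initial one.

  For the second statement, let $(v, c, u)$ be an edge taken in configuration $(v, K)$. The vertex $u$ is equal or adjacent to $v$ in $H$, so it is unvisited exactly when $u \in K \setminus \{v\}$. In that case the next configuration is $(u, K')$, where $K'$ is the component of $H[K] - v$ containing $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tw2}]
  By Lemma~\ref{lem:configurations}, the graph of configurations can be built in polynomial time by a search from the initial one. It is acyclic, because $K$ shrinks with every move.

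  A play has mean payoff at least $x$ if and only if the sum of $c - x$ over its weights $c$ is non-negative. The largest such sum that Eve can guarantee is computed by backward induction on the graph of configurations. This solves the threshold problem. The value has the form $a / \ell$, where $\ell \in [n]$ and $a$ is an integer with $|a| \leq n \max_{c \in \Gamma} |c|$. We find it by a binary search over $a$ for each $\ell$.
\end{proof}

\subsection{Treewidth three}

\begin{theorem}\label{thm:tw3}
  The threshold problem with threshold $0$ is $\PSPACE$-complete for lasso mean-payoff games on arenas of treewidth at most $3$. This holds even if all edges have weight $1$, except for the edges of an initial path, which have weight $-1$ and lie on no cycle.
\end{theorem}

\begin{proof}
  We reduce from the truth problem for quantified Boolean formulas $\Phi = Q_1 x_1 \cdots Q_q x_q \, \phi$ with $\phi$ in CNF. We assume that $\phi$ contains the clause $x_i \lor \neg x_i$ for every $i$. Number the literals so that $x_i$ is $2i - 1$ and $\neg x_i$ is $2i$, and put
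  \[
    m = 2q, \qquad L = q + 1, \qquad T = 11Lm + L + q.
  \]
  We first build a game $\G_\Phi$ with non-negative weights, in which Eve wins if the total weight of the play is at least $T$.

  As in~\cite{Zyn26}, the players record an assignment by visiting vertices, Adam selects a clause, and Eve selects a literal $j$ in it. We cannot afford an edge from there to the vertex recording $j$. Instead, the token runs along a single path past all the literals, from $m$ down to $1$, and the players take turns deciding whether to leave this path. The weights make it a losing move, for either player, to leave before position $j$.

  The vertices are $a_0, \dots, a_m$, the vertices $t_i, e_i, d_i$ for $i \in [m]$, a vertex $u$, a vertex $C$ for each clause, and a vertex $o_{C, j}$ for each literal $j$ of each clause $C$. The initial vertex is $a_0$. Adam owns $a_m$, $u$, all $d_i$, and those $a_{2i - 2}$ for which $Q_i = \forall$. Eve owns the other vertices. The edges are listed below and illustrated in Figure~\ref{fig:tw3}.
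  \[
    \begin{array}{ll@{\qquad\qquad}ll}
      \text{edge}       & \text{weight} & \text{edge}                  & \text{weight} \\ \hline
      a_{i - 1} \to a_i & L             & e_i \to t_i                  & 4Lm - 2Li     \\
      a_{i - 1} \to t_i & 1             & e_i \to d_i                  & 0             \\
      t_i \to a_i       & L             & d_i \to e_{i - 1} \ (i > 1)  & 0             \\
      a_m \to C         & 0             & d_i \to u                    & 2Li           \\
      C \to o_{C, j}    & 2Lj           & u \to o_{C, j}               & 4L(m - j)     \\
      o_{C, j} \to e_m  & 6Lm           &                              &
    \end{array}
  \]

  \begin{figure}[hbt]
    \centering
    \begin{tikzpicture}[
        circ/.style={circle, draw, minimum size=8mm, inner sep=0pt},
        sqr/.style={rectangle, draw, minimum size=7mm, inner sep=0pt},
        arr/.style={->, >=stealth}]
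      \node[circ] (a0) at (0, 0) {$a_0$};
      \node[circ] (a1) at (3, 0) {$a_1$};
      \node[sqr]  (a2) at (6, 0) {$a_2$};
      \node[circ] (t1) at (1.5, 0.9) {$t_1$};
      \node[circ] (t2) at (4.5, 0.9) {$t_2$};
      \node[sqr]  (d1) at (0, 2.3) {$d_1$};
      \node[circ] (e1) at (1.5, 2.3) {$e_1$};
      \node[sqr]  (d2) at (3, 2.3) {$d_2$};
      \node[circ] (e2) at (4.5, 2.3) {$e_2$};
      \node[sqr]  (u)  at (3, 3.7) {$u$};
      \node[circ] (C)  at (9, 0) {$C$};
      \node[circ] (o1) at (7.2, 1.2) {$o_{C, 1}$};
      \node[circ] (o2) at (9, 2.3) {$o_{C, 2}$};
      \foreach \x/\y in {a0/a1, a1/a2, a0/t1, t1/a1, a1/t2, t2/a2, a2/C, C/o1, C/o2,
          o1/e2, o2/e2, e2/t2, e1/t1, e2/d2, d2/e1, e1/d1, d2/u, d1/u}
        {\draw[arr] (\x) -- (\y);}
      \draw[arr] (u) to[bend left=20] (o1);
      \draw[arr] (u) to[bend left=15] (o2);
    \end{tikzpicture}
    \caption{The game $\G_\Phi$ for $\Phi = \exists x_1 \, (x_1 \lor \neg x_1)$, without weights. Adam owns the squares.}
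    \label{fig:tw3}
  \end{figure}

  \begin{claim}
    The arena of $\G_\Phi$ has treewidth at most $3$.
  \end{claim}

  \begin{claimproof}
    For $i = m, \dots, 1$, arrange in one path the bags
    \[
      B_i = \{a_i, a_{i - 1}, e_i, u\}, \qquad \{a_{i - 1}, e_i, d_i, u\}, \qquad \{a_{i - 1}, d_i, e_{i - 1}, u\},
    \]
    omitting the third bag when $i = 1$. Attach $\{a_i, a_{i - 1}, e_i, t_i\}$ to $B_i$. For each clause $C$, attach $\{a_m, e_m, u, C\}$ to $B_m$, and attach to it the bags $\{e_m, u, C, o_{C, j}\}$ for $j \in C$.
  \end{claimproof}

  \begin{claim}\label{clm:address}
    Suppose that a history reaches $e_m$ through $o_{C, j}$, having visited exactly $s$ of the vertices $t_1, \dots, t_m$. Eve wins from this history if and only if $t_j$ is unvisited and $s \geq q$.
  \end{claim}

  \begin{claimproof}
    The weight of the history is $7Lm + s + 2Lj$. Let $\delta = s - q$, so that $|\delta| < L$. The token can leave the path $e_m, d_m, \dots, e_1, d_1$ in two ways.

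    \emph{Eve leaves at $e_i$.} If $t_i$ has been visited, the play ends there. Otherwise, it gains a further weight $L$ and ends at $a_i$. The total weight minus $T$ is
    \begin{equation}\label{eq:eve}
      \delta + 2L(j - i) - L \quad \text{if $t_i$ was visited}, \qquad \delta + 2L(j - i) \quad \text{otherwise}.
    \end{equation}

    \emph{Adam leaves at $d_i$.} If he moves from $u$ to a vertex other than $o_{C, j}$, the play continues to $e_m$ and has weight at least $13Lm \geq T$, so he loses. If he moves to $o_{C, j}$, the play ends, and the total weight minus $T$ is
    \begin{equation}\label{eq:adam}
      \delta + 2L(i - j) - L.
    \end{equation}

    For $i > j$, both numbers in~\eqref{eq:eve} are negative and~\eqref{eq:adam} is positive. A player who leaves before $e_j$ therefore loses, and the winner is the player who wins from $e_j$. If Eve moves on to $d_j$, Adam leaves and wins, as $\delta - L < 0$. If she leaves at $e_j$, then by~\eqref{eq:eve} she wins exactly when $t_j$ is unvisited and $\delta \geq 0$.
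  \end{claimproof}

  Call the literal $j$ true if $t_j$ is unvisited when the token reaches $a_m$. By Claim~\ref{clm:address}, Eve wins from that point if and only if every clause has a true literal and at most $q$ literals are true. Because of the clauses $x_i \lor \neg x_i$, this means that the true literals form an assignment satisfying $\phi$. Hence, at $a_{2i - 1}$, Eve has to give $\neg x_i$ the value opposite to that of $x_i$. The value of $x_i$ is chosen at $a_{2i - 2}$ by the player corresponding to $Q_i$. So Eve wins $\G_\Phi$ if and only if $\Phi$ is true.

  It remains to normalise the weights. Let $N$ be the number of vertices of $\G_\Phi$ plus one. Replace every edge of weight $c$ with a path of $Nc + 1$ edges of weight $1$. A play of weight $S$ and length $\ell < N$ becomes a play of weight $NS + \ell$, which is at least $NT$ exactly when $S \geq T$. Finally, add an initial path of $NT$ edges of weight $-1$ leading to $a_0$. The new arena has polynomial size and treewidth at most $3$, and its value is at least $0$ if and only if $\Phi$ is true.
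\end{proof}

\section{Regular Objectives}\label{sec:regular}
The preceding reduction passes a number of polynomial size across a separator. With a regular objective, each crossing conveys only an element of a finite monoid. We can then summarise one side of a separator by a finite amount of data, as Bodlaender~\cite{Bod93} did for geography.

\begin{theorem}\label{thm:regular}
  For every regular objective $\Obj$ there is a constant $c$ such that, in both semantics, games with objective $\Obj$ on arenas with $n$ vertices and treewidth at most $w$ can be solved in time $\tow(w + c) \cdot n$.
\end{theorem}

Fix the semantics and a morphism $\eta : \Gamma^* \to M$ into a finite monoid, with $|M| \geq 2$, such that the image of a word determines whether it belongs to $\Obj$. Within this section, we allow vertices without outgoing edges, and a player who has to move but cannot do so loses.

Let $b = w + 2$. A \emph{piece} is an arena with $b$ distinguished vertices, called \emph{ports} and identified with $1, \dots, b$. Port $1$ is the initial vertex, and the vertices which are not ports are \emph{inner}. If pieces $X$ and $Y$ agree on the owners of the ports, then $X \oplus Y$ is the arena obtained by gluing them along the ports. We call $X$ its \emph{left} piece and $Y$ its \emph{right} piece. An edge present in both may be kept twice or merged, as this does not affect the winner. Two pieces $X, X'$ with the same port owners are \emph{interchangeable} if $X \oplus Y$ and $X' \oplus Y$ have the same winner for every such $Y$.

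Define numbers $p_m$ and $t_m$ by
\[
  p_0 = 1, \qquad t_m = p_m 2^{p_m}, \qquad p_{m + 1} = t_m^{|M|(m + 1)}.
\]

\begin{lemma}\label{lem:types}
  Fix the owners of the ports. Every piece can be assigned one of $t_{b - 1}$ types, so that pieces of the same type are interchangeable. The type of a piece with $s$ vertices is computable in time $(t_{b - 1} \cdot s^s)^{\mathcal{O}(1)}$.
\end{lemma}

\begin{proof}
  A \emph{segment} of a piece is a non-empty path between two ports whose other vertices are inner. A history of $X \oplus Y$ that ends at a port splits into segments, each lying in one of the pieces. A \emph{record} describes such a history as seen from the ports. It is a sequence
  \[
    R = (\sigma_1, \mu_1, b_1), \dots, (\sigma_j, \mu_j, b_j),
  \]
  where $\sigma_i \in \{\text{left}, \text{right}\}$, $\mu_i \in M$, and the ports $b_0 = 1, b_1, \dots, b_j$ are distinct. The remaining ports are \emph{free}, and their number is the \emph{rank} of $R$.

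  A \emph{left view} over $R$ is a piece together with one segment for each $i$ with $\sigma_i = \text{left}$. This segment leads from $b_{i - 1}$ to $b_i$, its word has image $\mu_i$, and no inner vertex is used twice in the view. \emph{Right views} are defined symmetrically. A left view $x$ in $X$ and a right view $y$ in $Y$ over the same record $R$ combine into a history of $X \oplus Y$. Let $\Win_R(x, y)$ be $1$ if Eve wins from this history, and $0$ otherwise.

  By induction on the rank $m$ of $R$, we define a set of $t_m$ left types, a set of $t_m$ right types, a type $\tau_R(\cdot)$ for each view over $R$, and a function $W_R$ on pairs of types such that
  \begin{equation}\label{eq:types}
    \Win_R(x, y) = W_R(\tau_R(x), \tau_R(y)).
  \end{equation}
  A type has a passive part, for the case that the token next moves in the other piece, and an active part, for the case that it next moves in this piece.

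  \emph{Passive parts.} A \emph{left step} is a triple $\alpha = (\text{left}, \mu, b')$ with $\mu \in M$ and $b'$ a free port. There are $|M| m$ left steps, and each extends $R$ to a record $R\alpha$ of rank $m - 1$. A right view $y$ over $R$ is also a right view over $R\alpha$. We set
  \[
    \pas(y) = \bigl(\tau_{R\alpha}(y)\bigr)_{\alpha},
  \]
  where $\alpha$ ranges over the left steps. This tuple lies in a set $P$ of size $p_m$. For $m = 0$ it is the empty tuple.

  \emph{Active parts.} For a left view $x$ in $X$, we define a function $\act(x) : P \to \{0, 1\}$. Given $\pi \in P$, consider the following game in $X$. The token starts at $b_j$. The ports $b_0, \dots, b_j$ and the vertices on the segments of $x$ count as visited. Unless a player gets stuck, the game stops in one of two ways.
  \begin{itemize}
    \item A vertex repeats. It is a port or an inner vertex of $X$, so the loop does not begin strictly inside a right segment. The images under $\eta$ of the loop and of the whole play are thus determined by $R$, $x$ and the new path. They decide the winner.
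    \item A free port is reached. The new path is then a segment. It determines a left step $\alpha$ and extends $x$ to a left view $x'$ over $R\alpha$. Eve wins if and only if $W_{R\alpha}(\tau_{R\alpha}(x'), \pi_\alpha) = 1$.
  \end{itemize}
  We set $\act(x)(\pi) = 1$ exactly when Eve has a winning strategy in this game. For $m = 0$ the second case does not occur, which gives the base of the induction.

  Define $\pas(x)$ and $\act(y)$ symmetrically, and let the type of a view be the pair of its active and passive parts. There are $p_m 2^{p_m} = t_m$ such pairs on each side. By~\eqref{eq:types} for rank $m - 1$, the bit $\act(x)(\pas(y))$ tells whether Eve wins from the combined history when the next edge must be chosen in $X$. Likewise, $\act(y)(\pas(x))$ tells whether she wins when it must be chosen in $Y$. Let $W_R$ be the disjunction of these two bits if Eve owns $b_j$, and their conjunction otherwise. Then~\eqref{eq:types} holds.

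  The type of a piece is its type as a left view over the empty record, which has rank $b - 1$. By~\eqref{eq:types}, pieces of equal type are interchangeable. For a piece with $s \geq b$ vertices, there are $s^{\mathcal{O}(s)}$ records and views, and each auxiliary game has $s^{\mathcal{O}(s)}$ plays. Evaluating the definitions in order of increasing rank gives the stated time bound.
\end{proof}

\begin{lemma}\label{lem:growth}
  We have $t_m \leq \tow(m + 1 + \log^*(4|M|))$.
\end{lemma}

\begin{proof}
  Let $u_m = 4|M|(m + 1) p_m \geq 8$. From $t_m \leq 4^{p_m}$ we get $t_m \leq p_{m + 1} \leq 2^{u_m / 2}$. Hence $u_{m + 1} \leq 2 u_m 2^{u_m / 2} \leq 2^{u_m}$. Since $u_0 = 4|M|$, the bound follows.
\end{proof}

We now replace pieces with small interchangeable ones, following the Myhill--Nerode method for graphs~\cite{FL89}.

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
  Compute a rooted tree decomposition of width at most $w$ with $\mathcal{O}(n)$ nodes, each with at most two children. Add $v_0$ to every bag, and pad every bag to size $b$ with new isolated vertices. Assign each edge to one node whose bag contains its ends. For a node $z$, let $X_z$ be the piece formed by the vertices and edges in the subtree of $z$. Its ports are the vertices in the bag of $z$, with $v_0$ as port $1$.

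  The \emph{kind} of a piece consists of its port owners and its type. There are at most $D = 2^b t_{b - 1}$ kinds. We process the nodes bottom-up and keep a table with one piece for each kind met so far. For each node $z$, we find a piece in the table that is interchangeable with $X_z$.

  To do so, glue together the bag of $z$, the edges assigned to $z$, and the table pieces found for its children. Call the result $X'_z$. The piece of a child meets the rest of $X_z \oplus Y$ only in its own ports. Replacing the children one at a time therefore shows that $X'_z$ is interchangeable with $X_z$. Compute the kind of $X'_z$. If the table has a piece of this kind, use that piece, which is correct by Lemma~\ref{lem:types}. Otherwise, insert $X'_z$ and use it. At the root, solve the game on the resulting piece by exhaustive search. Taking for $Y$ the piece without edges shows that this gives the winner of the original game.

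  By induction, the $i$-th piece inserted has at most $b(2^i - 1)$ vertices. Every piece handled by the algorithm thus has at most $s = b 2^{D + 1}$ vertices, and the work per node is $(t_{b - 1} \cdot s^s)^{\mathcal{O}(1)}$. This exceeds $t_{b - 1}$ by a bounded number of exponentials, so it is $\tow(w + \mathcal{O}(1))$ by Lemma~\ref{lem:growth}.
\end{proof}

\section{Mod-\texorpdfstring{$k$}{k} Objective}\label{sec:modk}
Mod-$k$ games are $\PSPACE$-complete on general arenas~\cite[Section~5]{Zyn26}, and Theorem~\ref{thm:regular} applies to them. We show that the height of the tower in that theorem is optimal up to an additive constant, unless $\PTIME = \PSPACE$.

\begin{theorem}\label{thm:modk}
  Fix $k \geq 2$ and either semantics. Solving mod-$k$ games is $\PSPACE$-complete on arenas with $n$ vertices and treewidth at most $\log^* n + 7$. Consequently, unless $\PTIME = \PSPACE$, no algorithm solves mod-$k$ games of treewidth at most $w$ in time $\tow(w - 8) \cdot n^{\mathcal{O}(1)}$ for all $w \geq 8$.
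\end{theorem}

The only feature of mod-$k$ games that we need is the ability to ask, once, whether a vertex has been visited. We isolate it in an auxiliary game.

\begin{definition}[Probe game]\label{def:probe}
  A \emph{probe game} is played on a finite directed acyclic graph with an initial vertex $v_0$, whose non-sink vertices are divided between Eve and Adam. Some non-sink vertices other than $v_0$ are \emph{marks}. Each mark $x$ has its own sink $x?$, called its \emph{probe}, and there are no other sinks. We require that $x$ has exactly one successor, that this successor is neither a mark nor a probe, and that it lies on every path from $v_0$ to $x?$.

  The players move a token from $v_0$ until it reaches a probe $x?$. Adam wins if $x$ has been visited, and Eve wins otherwise. The \emph{treewidth} of the game is that of its underlying graph with all the edges $\{x, x?\}$ added.
\end{definition}

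Since a mark has only one successor, its owner is irrelevant.

\begin{lemma}\label{lem:probe}
  Given $\Phi = Q_1 x_1 \cdots Q_q x_q \, \phi$, with $q \geq 4$ and $\phi$ in CNF, one can construct in polynomial time a probe game $\Pg_\Phi$ with at least $q$ vertices and treewidth at most $\log^* q + 6$, such that Eve wins $\Pg_\Phi$ if and only if $\Phi$ is true.
\end{lemma}

\begin{proof}
  Eve will name a literal twice, once in a clause and once next to the recorded assignment. The two names must then be compared across a very small separator. We encode names as nested sets and remove one level of nesting with each vertex of the separator. Nested encodings were used by Frick and Grohe~\cite{FG04} to compare large numbers with short formulas. Families of half-size subsets were used by Foucaud et al.~\cite{FGK24} to pass names through separators of logarithmic size.

  Let $D_0 = [4]$, and let $D_{r + 1}$ consist of the subsets of $D_r$ with exactly $|D_r| / 2$ elements. The sizes $N_r = |D_r|$ are $4, 6, 20, 184756, \dots$, and all are even. For $r \geq 1$, the members of $D_r$ have equal size, so
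  \begin{equation}\label{eq:antichain}
    c \subseteq c' \iff c = c' \qquad \text{for } c, c' \in D_r.
  \end{equation}
  As $\binom{N}{N/2} \geq 2^{N/2 + 1}$ for even $N \geq 6$, induction gives $N_r \geq 2\tow(r)$. Let $h$ be least such that $N_h \geq 2q$. Then $2 \leq h \leq \log^* q$. The sets $D_0, \dots, D_{h - 1}$ have fewer than $2q$ members each. In polynomial time we can list them and choose distinct codes $\code(\ell) \in D_h$ for the $2q$ literals $\ell$.

  The game has \emph{hubs} $s_1, \dots, s_h$ and vertices $z_d$ for $d \in D_0$. Apart from the marks of the assignment phase, every mark $x$ has a \emph{level} $r \in [h]$ and a \emph{content} $\cont(x)$, and its successor is $s_r$. With one exception in step~5, the content belongs to $D_r$.
  \begin{enumerate}
    \item \emph{Assignment.} For $i \in [q]$, the vertex $v_{i - 1}$ belongs to the player corresponding to $Q_i$. It has edges to two marks $f_{x_i}$ and $f_{\neg x_i}$, both with successor $v_i$. Visiting $f_\ell$ makes the literal $\ell$ false.

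    \item \emph{First name.} The vertex $v_p$ belongs to Adam and has an edge to an Eve vertex $C$ for each clause $C$. For each literal $\ell$ of $C$, there is an edge from $C$ to a new mark of level $h$ and content $\code(\ell)$.

    \item \emph{Second name.} The hub $s_h$ belongs to Eve and has an edge to an Adam vertex $g_\ell$ for each literal $\ell$. The vertex $g_\ell$ has an edge to the probe $f_\ell?$ and, for each $d \in \code(\ell)$, an edge to a new mark of level $h - 1$ and content $d$.

    \item \emph{Comparison.} For $r = h - 1, \dots, 1$, the hub $s_r$ belongs to Adam. For each mark $x$ of level $r + 1$, it has an edge to a new Eve vertex $\hat{x}$. The vertex $\hat{x}$ has an edge to $x?$ and, for each $c \in \cont(x)$, an edge to an Adam vertex $(x, c)$. For each $d \in c$, the vertex $(x, c)$ has an edge to a new mark of level $r - 1$ and content $d$ if $r \geq 2$, and to $z_d$ if $r = 1$.

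    \item \emph{Last test.} The vertex $z_d$ belongs to Adam. It has an edge to $y?$ for every mark $y$ of level $1$ with $d \notin \cont(y)$. To ensure that such a mark exists, we add one mark of level $1$ with empty content and no incoming edges.
  \end{enumerate}

  A play passes the hubs in the order $s_h, s_{h - 1}, \dots$, and the graph is acyclic. A play that reaches $s_r$ has visited exactly one mark of each level $h, \dots, r$. A probe of a mark of level $r$ can only be reached after $s_r$, and $f_\ell?$ only after $v_q$. Thus the requirements of Definition~\ref{def:probe} are met.

  \begin{claim}
    The game $\Pg_\Phi$ has polynomial size and treewidth at most $h + 6$.
  \end{claim}

  \begin{claimproof}
    Each mark created in steps 2--4, and each vertex $(x, c)$, is determined by a literal $\ell$, or an occurrence of $\ell$ in a clause, together with a chain $\code(\ell) \ni a_{h - 1} \ni \dots \ni a_r$. For a given $\ell$, there are at most $N_0 \cdots N_{h - 1}$ such chains. We have $N_{h - 1} < 2q$ and $N_r \leq 2\log_2 N_{r + 1}$. The product is therefore at most $2q(2\log_2 2q)^h$, which is polynomial in $q$ because $h \leq \log^* q$. Each mark $x$ contributes at most two further vertices, $x?$ and $\hat{x}$, so the game has polynomial size.

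    Now add the edges $\{x, x?\}$, and delete the $h$ hubs and the four vertices $z_d$. The assignment phase is a chain of $4$-cycles and has treewidth $2$. The extra mark of step~5 and its probe form an isolated edge. The rest of the graph is obtained by repeatedly attaching leaves: $C$ to $v_q$, each mark of steps 2--4 to its predecessor, $x?$ to $x$, $g_\ell$ to $f_\ell?$, $\hat{x}$ to $x?$, and $(x, c)$ to $\hat{x}$. So the remaining graph has treewidth $2$, and the whole graph has treewidth at most $h + 6$.
  \end{claimproof}

  \begin{claim}\label{clm:membership}
    Let $r \in [h - 1]$. Suppose that the token reaches $s_r$, having visited the mark $x$ of level $r + 1$ and the mark $y$ of level $r$. Eve wins from this point if and only if $\cont(y) \in \cont(x)$.
  \end{claim}

  \begin{claimproof}
    We use induction on $r$. If Adam moves to $\hat{x}'$ for a mark $x' \neq x$, then $x'$ is unvisited and Eve wins by moving to its probe. We may thus assume that he moves to $\hat{x}$, where the probe is losing for Eve. She then chooses some $c \in \cont(x)$, and Adam chooses some $d \in c$.

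    After these choices, Eve wins if and only if $d \in \cont(y)$. For $r \geq 2$, this is the induction hypothesis at $s_{r - 1}$, applied to $y$ and the new mark with content $d$. For $r = 1$, the token is at $z_d$. Adam can only win by moving to $y?$, and this edge exists exactly when $d \notin \cont(y)$.

    Hence Eve wins from $s_r$ if and only if $c \subseteq \cont(y)$ for some $c \in \cont(x)$. Both $c$ and $\cont(y)$ belong to $D_r$, so by~\eqref{eq:antichain} this says that $\cont(y) \in \cont(x)$.
  \end{claimproof}

  Suppose that Eve has chosen the literal $\ell$ in step~2 and moves from $s_h$ to $g_{\ell'}$. Adam wins by moving to $f_{\ell'}?$ exactly when $\ell'$ is false. By Claim~\ref{clm:membership} for $r = h - 1$, he has a winning move to a mark exactly when some $d \in \code(\ell')$ is not in $\code(\ell)$. By~\eqref{eq:antichain}, this happens exactly when $\ell' \neq \ell$. So Eve wins from $s_h$ if and only if $\ell$ is true. She therefore wins from $v_q$ if and only if the assignment satisfies $\phi$, and from $v_0$ if and only if $\Phi$ is true.
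\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modk}]
  We turn $\Pg_\Phi$ into a mod-$k$ game. Give all marks and probes to Eve, and replace every edge with a path of length $k$. For every mark $x$, add a single edge $x? \to x$ and an \emph{escape path} of length $k - 1$ from $x$ to $v_0$.

  As long as the token follows the paths that replace edges of $\Pg_\Phi$, no vertex repeats, and each vertex of $\Pg_\Phi$ is reached at a time divisible by $k$. This stage can end in three ways.
  \begin{itemize}
    \item Eve takes an escape path. The play ends at $v_0$, so it equals its loop. Its length is $-1$ modulo $k$, and Adam wins.
    \item The token reaches $x?$, and $x$ has been visited. The play ends at $x$. Both the play and its loop have length $1$ modulo $k$, and Adam wins.
    \item The token reaches $x?$, and $x$ has not been visited. The token moves to $x$, where Eve can take the escape path. The play then equals its loop and has length $0$ modulo $k$, so Eve wins.
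  \end{itemize}
  In both semantics, the mod-$k$ game thus has the same winner as $\Pg_\Phi$.

  Without the escape paths, the arena has treewidth at most $\log^* q + 6$. Deleting $v_0$ turns the escape paths into pendant paths. So the whole arena has treewidth at most $\log^* q + 7 \leq \log^* n + 7$, which proves the hardness. Finally, for $w = \log^* n + 7$ we have $\tow(w - 8) < n$. An algorithm as in the statement would therefore decide $\Phi$ in polynomial time.
\end{proof}

\subsection{Generalised geography}

In \emph{generalised geography}, two players alternately move a token along the edges of a directed graph, starting from a given vertex, with Eve moving first. The token may only enter unvisited vertices, and a player who cannot move loses. The game is $\PSPACE$-complete~\cite{LS80}, and it is solvable in linear time for every fixed bound on the treewidth~\cite{Bod93}.

\begin{theorem}\label{thm:geography}
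  Generalised geography is $\PSPACE$-complete on graphs with $n$ vertices and treewidth at most $\log^* n + 6$. Consequently, unless $\PTIME = \PSPACE$, no algorithm solves it on graphs of treewidth at most $w$ in time $\tow(w - 7) \cdot n^{\mathcal{O}(1)}$ for all $w \geq 7$.
\end{theorem}

\begin{proof}
  In $\Pg_\Phi$, give every probe to Eve, and give every mark to the opponent of the owner of its successor. Subdivide each edge whose ends have the same owner with a vertex of the other player. Edges leaving marks are not subdivided. If Adam owns $v_0$, add a new starting vertex of Eve with an edge to $v_0$. Finally, add the edges $x? \to x$. The treewidth is at most $\log^* q + 6$.

  Until a probe is reached, no vertex can repeat and the player to move is the owner of the current vertex. At $x?$, Eve is to move. If $x$ has been visited, she loses. Otherwise, she moves to $x$. The only successor of $x$ has been visited by Definition~\ref{def:probe}, so Adam loses. The winner is thus the same as in $\Pg_\Phi$. The second statement follows as in Theorem~\ref{thm:modk}.
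\end{proof}

\begin{remark}
  Geography is a lasso mod-$2$ game in which the player to move is given by the parity of the length of the history, rather than by the current vertex. For $M = \mathbb{Z}/2\mathbb{Z}$, a record determines this parity. The proof of Theorem~\ref{thm:regular} therefore applies with ``owner'' read as ``player to move'', and gives the matching upper bound $\tow(w + \mathcal{O}(1)) \cdot n$.
\end{remark}

\section{Memory on Arenas of Small Treewidth}\label{sec:memory}
A strategy uses $m$ \emph{memory states} if its moves depend only on the current vertex and on the state of an $m$-state deterministic automaton reading the edges of the history. It is \emph{positional} if $m = 1$. For mean payoff, the boundary found in Section~\ref{sec:MP} also separates polynomial from exponential memory.

\begin{proposition}\label{prop:memory}
  Let $\Pay$ be a payoff function for which both players have optimal positional strategies in every game in loop semantics. In lasso semantics, on arenas with $n$ vertices and treewidth at most $2$, both players have optimal strategies with at most $4n^2$ memory states. In particular, this holds for mean payoff.
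\end{proposition}

\begin{proof}
  We use the argument of \.Zyndul~\cite[Section~6]{Zyn26}, with configurations in place of sets of visited vertices. Let $\A'$ be the arena whose vertices are the configurations, with $(v, K)$ owned by the owner of $v$. Each edge leaving $v$ gives an edge with the same label leaving $(v, K)$. It leads to the next configuration if the play continues, and to the initial configuration if the play ends. This is well defined by Lemma~\ref{lem:configurations}.

  The set $K$ shrinks along edges of the first kind, so every play of $\A'$ ends at the initial configuration and equals its loop. The loop game on $\A'$ and the original lasso game thus offer the same choices and give the same payoffs. An optimal positional strategy on $\A'$ yields an optimal strategy in the lasso game whose memory is the current configuration. By Lemma~\ref{lem:configurations}, it uses at most $4n^2$ states. Mean payoff satisfies the hypothesis by~\cite{EM79}.
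\end{proof}

\begin{remark}
  The proposition does not extend to treewidth $3$. For every $r \geq 1$, \.Zyndul~\cite[Section~6.1]{Zyn26} gives a lasso mean-payoff game with $4r + 1$ vertices in which Eve needs $2^r$ memory states to play optimally. Its underlying graph has vertices $v_1, \dots, v_{r + 1}$ and, for $i \in [r]$, a vertex $q_i$ adjacent to $v_{r + 1}$ and two vertices $v_{i, L}, v_{i, R}$ adjacent to $v_i$, $v_{i + 1}$ and $q_i$. Arrange the bags $\{v_i, v_{i + 1}, q_i, v_{r + 1}\}$ in a path, and attach $\{v_i, v_{i + 1}, q_i, v_{i, d}\}$ for $d \in \{L, R\}$ to the $i$-th of them. This is a tree decomposition of width $3$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AR17}
B.~Aminof and S.~Rubin.
First-cycle games.
\emph{Information and Computation} 254, 2017.

\bibitem{Bod93}
H.~L.~Bodlaender.
Complexity of path-forming games.
\emph{Theoretical Computer Science} 110(1):215--245, 1993.

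\bibitem{Bod96}
H.~L.~Bodlaender.
A linear-time algorithm for finding tree-decompositions of small treewidth.
\emph{SIAM Journal on Computing} 25(6):1305--1317, 1996.

\bibitem{EM79}
A.~Ehrenfeucht and J.~Mycielski.
Positional strategies for mean payoff games.
\emph{International Journal of Game Theory} 8(2):109--113, 1979.

\bibitem{FL89}
M.~R.~Fellows and M.~A.~Langston.
An analogue of the Myhill--Nerode theorem and its use in computing finite-basis characterizations.
In \emph{FOCS}, 1989.

\bibitem{FHP20}
J.~K.~Fichte, M.~Hecher and A.~Pfandler.
Lower bounds for QBFs of bounded treewidth.
In \emph{LICS}, 2020. arXiv:1910.01047.

\bibitem{FGK24}
F.~Foucaud, E.~Galby, L.~Khazaliya, S.~Li, F.~Mc~Inerney, R.~Sharma and P.~Tale.
Problems in NP can admit double-exponential lower bounds when parameterized by treewidth or vertex cover.
In \emph{ICALP}, 2024. arXiv:2307.08149.

\bibitem{FG04}
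M.~Frick and M.~Grohe.
The complexity of first-order and monadic second-order logic revisited.
\emph{Annals of Pure and Applied Logic} 130:3--31, 2004.

\bibitem{HV26}
T.~K.~H{\o}ivik and E.~R.~V{\aa}gset.
Edge Geography is XNLP-hard for pathwidth and in XP for tree-partition width.
In \emph{ESA}, 2026. arXiv:2607.03189.

\bibitem{LS80}
D.~Lichtenstein and M.~Sipser.
GO is polynomial-space hard.
\emph{Journal of the ACM} 27(2):393--401, 1980.

\bibitem{MM16}
D.~Marx and V.~Mitsou.
Double-exponential and triple-exponential bounds for choosability problems parameterized by treewidth.
In \emph{ICALP}, 2016.

\bibitem{PV06}
G.~Pan and M.~Y.~Vardi.
Fixed-parameter hierarchies inside PSPACE.
In \emph{LICS}, 2006.

\bibitem{Zyn26}
K.~\.Zyndul.
Lasso games.
In \emph{GandALF}, 2026. arXiv:2610.15480.

\end{thebibliography}

\end{document}
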